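# Signed Replay for Domain Incremental Learning with Memory: Optimal Bounds and an Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain incremental learner must control its risk on all domains using the current dataset, a small memory, and its previous model. Shi and Wang bounded this risk by mixing replay and distillation with nonnegative coefficients. We show that their bound can be polynomially loose, and we determine the optimal one. The improvement comes from letting distillation on the memory carry a *negative* coefficient, which turns the previous model's error from a bias into a variance. The resulting bound implies theirs. For a given previous model, it is minimax optimal up to a universal constant for all divergences, errors and memory sizes, provided the current dataset is at least as large as the memory and the VC dimension $d$. We then give an algorithm that learns the coefficients without knowing or estimating any $\mathcal H\Delta\mathcal H$-divergence. With $t$ domains it matches the best coefficients with complexity $d+\sqrt{td}$ in place of $d$, and we prove that this price is unavoidable.

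## 1 Introduction

In domain incremental learning, distributions $\mathcal D_1,\dots,\mathcal D_t$ arrive in turn, and the learner seeks a classifier $h$ with small total risk $R(h)=\sum_{i\le t}\epsilon_i(h)$. Only a few exemplars and a history model $H$ survive from the past, so $R$ must be replaced by a surrogate. The UDIL framework of Shi and Wang [1] uses

$$
\hat R_\Omega(h)=\hat\epsilon_t(h)+\sum_{i<t}\big[\gamma_i\hat\epsilon_i(h)+\alpha_i\hat\epsilon_i(h,H)+\beta_i\hat\epsilon_t(h,H)\big],\qquad \alpha_i+\beta_i+\gamma_i=1. \tag{1}
$$

The bracket contains replay, distillation on the memory, and distillation on the current data. For nonnegative coefficients $\Omega=(\alpha,\beta,\gamma)$, their main theorem bounds $R-\hat R_\Omega$ by a divergence term, the error of $H$, and a VC term.

This leaves two questions. Can any other use of the same data give a tighter bound? And can the best coefficients be learned, given that they depend on unknown population quantities? We answer both.

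- We extend the bound to signed coefficients and to history models trained on the memory (Theorem 3.3). On similar domains, with $M$ exemplars, the remainder per domain can fall from $(d/M)^{1/2}$ to $(d/M)^{3/4}$.
- We give an objective that competes with the best coefficients for each $h$ separately, for any number of domains and any memory sizes (Theorem 3.4).
- We prove matching lower bounds for both results. They apply to all procedures, whether or not of the form (1) (Theorems 3.5 and 3.6).

| | Coefficients | Domain shift enters as | Error of $H$ enters as | Complexity |
|---|---|---|---|---|
| UDIL [1] | fixed, nonnegative | supremum over pairs | bias | $d\log(2en/d)$ |
| Theorem 3.3 | fixed, signed | gap at $(h,H)$ | bias or variance | $d$ (optimal) |
| Theorem 3.4 | learned | gap at $(h,H)$ | bias or variance | $d+\sqrt{td}$ (optimal) |

**Table 1:** Comparison of the bounds, where $n$ is the total sample size.

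## 2 Related Work

**Continual Learning.** Objective (1) covers ER [2], LwF [3] and DER++ [4]. Later theory studies other quantities. Wen et al. [5] and Gong et al. [6] bound the expected gap of a given replay algorithm by information measures, and [5] includes fast rates. Peng et al. [7] bound the estimation error of replay and distillation on dependent tasks. These results are not directly comparable with a high-probability bound that is uniform over a hypothesis class. We know of no earlier matching upper and lower bounds in the setting of [1].

**Domain Adaptation and Prediction-Powered Inference.** The $\mathcal H\Delta\mathcal H$-divergence comes from [8]. Localized versions appear in [9], and bounds uniform over sample weights in [10]. Subtracting a pseudo-label loss on a small sample and adding it back on a large one is the control variate of prediction-powered inference [11, 12] and doubly robust self-training [13]; see [14] for multiple sources. We borrow this device. Our contribution is its sharp uniform analysis under many unknown shifts.

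**Adaptive Estimation.** Soft thresholding is a known way to combine one unbiased and one possibly biased estimate [15, 16]. The closest work with many estimates concerns sums of sparse Gaussian means [17, 18]. Our noise terms are instead skewed empirical processes of unequal sizes, indexed by a VC class. Our threshold selection follows Lepski's method [19] and confidence thresholding [20]. The lower bounds use hypercube and $\chi^2$-mixture arguments, together with Donoho's idea of a hardest one-dimensional subproblem [21].

## 3 Theory: Optimal Bounds for Domain Incremental Learning

We treat fixed coefficients, then learned coefficients, then lower bounds. **The proofs are in Appendices A and B.**

**Problem Setting and Notation.** Let $\mathcal H$ be a class of binary classifiers of VC dimension $d\ge1$, taken countable to avoid measurability issues. Put $k=t-1\ge1$. Unmarked sums run over $i\in[k]$. The learner has $N$ labeled examples from $\mathcal D_t$ and $m_i\ge1$ from each earlier $\mathcal D_i$, all independent. This is the random memory of [1]. Labels may be random. Put $M=\sum m_i$ and $n=N+M$.

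For $h,H\in\mathcal H$, let $\epsilon_i(h)=\Pr_{\mathcal D_i}[h(x)\ne y]$ and $\epsilon_i(h,H)=\Pr_{\mathcal D_i}[h(x)\ne H(x)]$. Suppressing the arguments $h,H$, write

$$
p_i=\epsilon_i(h,H),\qquad q=\epsilon_t(h,H),\qquad r_i=\epsilon_i(h)-p_i,\qquad \eta_i=\epsilon_i(H).
$$

Hats denote empirical versions, and $\bar\eta_i=(\eta_i+\hat\eta_i)/2$. Further put

$$
\Delta_i=\sup_{h,H}|p_i-q|=\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_i,\mathcal D_t),\qquad
V(\beta)=\frac{(1+|\sum\beta_i|)^2}{N}+\sum\frac{(1-\beta_i)^2}{m_i}.
$$

For $\delta\in(0,1)$ let $D=d+\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

In this notation, Theorem 3.4 of [1] says that for fixed $H$ and fixed $\Omega\ge0$, with probability at least $1-\delta$,

$$
R(h)\le\hat R_\Omega(h)+\sum\beta_i\Delta_i+\sum(\alpha_i+\beta_i)\eta_i+\sqrt{V(\beta)\Big(8d\log\frac{2en}d+8\log\frac2\delta\Big)}. \tag{2}
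$$

### 3.1 A Generalization Bound with Signed Coefficients

The proof of (2) averages triangle inequalities, which forces $\Omega\ge0$. We start from an identity instead.

**Lemma 3.1 (Exact Decomposition).** *We have $|r_i|\le\eta_i$ and $|\hat r_i|\le\hat\eta_i$. For all real coefficients with $\alpha_i+\beta_i+\gamma_i=1$,*

$$
\begin{aligned}
R(h)-\hat R_\Omega(h)={}&\sum\beta_i(p_i-q)+\sum(\alpha_i+\beta_i)r_i\\
&+\big(\epsilon_t(h)-\hat\epsilon_t(h)\big)+\Big(\sum\beta_i\Big)(q-\hat q)+\sum(1-\beta_i)(p_i-\hat p_i)+\sum\gamma_i(r_i-\hat r_i).
\end{aligned}
$$

The residual $r_i$ depends only on the examples that $H$ misclassifies. A small memory therefore estimates it well when $H$ is accurate.

**Lemma 3.2 (Residual Replay Bound).** *Fix $\gamma\in\mathbb R^k$, and put $A=\sum\gamma_i^2\bar\eta_i/m_i$ and $A_0=\sum\gamma_i^2/m_i$. With probability at least $1-\delta$, for all $h,H\in\mathcal H$,*

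$$
\Big|\sum\gamma_i(r_i-\hat r_i)\Big|\le C\sqrt{D\,v(\gamma)},\qquad v(\gamma):=A\log(eA_0/A)\le A_0,
$$

*where $v(\gamma)=0$ if $A=0$. If $H$ is fixed independently of the samples, the bound holds for all $h$ with $v(\gamma):=A$.*

The next two theorems hold in both versions. The first version allows $H$ to have been trained on the memory.

**Theorem 3.3 (Signed Generalization Bound).** *Fix real coefficients with $\alpha_i+\beta_i+\gamma_i=1$. With probability at least $1-\delta$, for all $h,H\in\mathcal H$,*

$$
|R(h)-\hat R_\Omega(h)|\le\Big|\sum\beta_i(p_i-q)\Big|+\sum|\alpha_i+\beta_i|\,\eta_i+C\sqrt{D\big(V(\beta)+v(\gamma)\big)}. \tag{3}
$$

*If $\Omega\ge0$ and $n\ge d$, the last term can be replaced by*

$$
\sqrt{V(\beta)\,\min\{CD,\ 8d\log(en/d)+\log(4/\delta)\}}.
$$

The second statement implies (2), including its constants. The larger gain comes from leaving the simplex.

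**A Polynomial Improvement.** Suppose $m_i=m$, $\eta_i=\eta$ and $n\ge d$. By Cauchy–Schwarz, $\sqrt{V(\beta)}\ge\sum(1-\beta_i)/\sqrt M$. So for *every* $\Omega\ge0$, the remainder in (2), divided by $k$, is at least

$$
\min\{\eta,\sqrt{d/M}\}.
$$

Now take $(\alpha_i,\beta_i,\gamma_i)=(-1,1,1)$. For fixed $H$ and constant confidence, the remainder in (3), divided by $k$, is

$$
O\Big(\max_i\Delta_i+\sqrt{d/N}+\sqrt{d\eta/M}\Big).
$$

When the first two terms are negligible, a remainder $\varepsilon<\eta$ needs $O(d\eta/\varepsilon^2)$ exemplars instead of $d/\varepsilon^2$. At $\eta=\sqrt{d/M}$ the rate improves from $(d/M)^{1/2}$ to $(d/M)^{3/4}$.

### 3.2 An Adaptive Generalization Bound

Corollary 3.4.1 of [1] minimizes (2) over $\Omega$ after seeing the data. This step can fail on long sequences.

For an example, let every domain be uniform on $\{0,1\}$ with label $0$. Let $H\equiv0$, $h(x)=x$, $\mathcal H=\{h,H\}$, $m_i=1$ and $N=k$. Choose $\gamma_i=1$ if the exemplar of domain $i$ is $0$, and $\beta_i=1$ otherwise. The right side of (2) is then $k/4+o(k)$ in probability, whereas $R(h)=t/2$.

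Learning the coefficients therefore has a cost. Let $\hat R(h)$ be the output of Algorithm 1 in Section 4, which uses only the samples, $H$, $d$ and $\delta$.

**Theorem 3.4 (Adaptive Generalization Bound).** *Fix any $J\subseteq[k]$, which the algorithm need not know. With probability at least $1-\delta$, for all $h,H\in\mathcal H$,*

$$
\begin{aligned}
|R(h)-\hat R(h)|\le{}&\min_{\beta\in[0,1]^k}\Big\{4\sum\beta_i|p_i-q|+C\sqrt{\big(D+\sqrt{kD}\big)V(\beta)}\Big\}\\
&+2\sum_{i\notin J}\bar\eta_i+C\sqrt{D\,v(\mathbf 1_J)}.
\end{aligned}\tag{4}
$$

The minimum is taken separately for each $h$. It involves the actual gap $|p_i-q|$, which can be small even when $\Delta_i=1$. Because (4) is two-sided, the excess risk of a minimizer of $\hat R$ over any $h$ is at most the sum of their two remainders.

### 3.3 Matching Lower Bounds

Fix $H\in\mathcal H$. A *problem* is a tuple $(\mathcal D_1,\dots,\mathcal D_t)$. For a family $\mathcal P$ of problems, let $W(\mathcal P)$ be the infimum of those $w$ for which some data-dependent function $U:\mathcal H\to\mathbb R$ satisfies

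$$
\Pr\big[R(h)\le U(h)\le R(h)+w\ \text{ for all }h\big]\ge9/10
$$

on every problem in $\mathcal P$. Thus $W(\mathcal P)$ is the slack of the tightest possible generalization bound.

In the next theorem, $\Delta,\eta\in[0,1]^k$ are prescribed. The family $\mathcal P(\Delta,\eta)$ consists of the problems with $\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_i,\mathcal D_t)\le\Delta_i$ and $\epsilon_i(H)\le\eta_i$ for all $i\le k$.

**Theorem 3.5 (The Tightest Bound).** *Let $d\ge2$ and $N\ge\max\{d,M\}$. For every $\mathcal H$, $H$, $\Delta$, $\eta$ and $(m_i)$, we have $c\rho\le W(\mathcal P(\Delta,\eta))\le C\rho$, where*

$$
\rho=\min_{\beta\in[0,1]^k}\Big\{\sum\beta_i\Delta_i+\sqrt{dV(\beta)}\Big\}+\min_{J\subseteq[k]}\Big\{\sum_{i\notin J}\eta_i+\sqrt{d\sum_{i\in J}\eta_i/m_i}\Big\}.
$$

*The upper bound is attained by (1) with the minimizing $\beta$ and $J$, taking $\gamma=\mathbf 1_J$ and $\alpha_i=1-\beta_i-\gamma_i$.*

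The lower bound for the second minimum uses random labels. It transfers to the deterministic labels of [1] by appending the label to the input as a coordinate that $\mathcal H$ ignores. This changes no risk, divergence or VC dimension.

When $t=O(d)$, Theorem 3.4 and Markov's inequality for the $\bar\eta_i$ show that $\hat R$ has uniform error $O(\rho)$ at constant confidence, without knowing $\Delta$ or $\eta$. For longer sequences, the extra term in (4) is necessary.

**Theorem 3.6 (The Price of Adaptive Coefficients).** *Let $d\ge2$, $m_i=m$ and $N\ge\max\{d,t^2m\}$. Suppose an estimator $\tilde R$ and numbers $K_1,K_2\ge0$ satisfy*

$$
\sup_h|R(h)-\tilde R(h)|\le\min_{\beta\in[0,1]^k}\Big\{K_1\sum\beta_i\Delta_i+\sqrt{K_2V(\beta)}\Big\}
$$

*with probability at least $9/10$ on every problem labeled by $H$, where the $\Delta_i$ are those of the problem. Then $K_2\ge c(d+\sqrt{kd})$, regardless of $K_1$.*

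## 4 Method: Learning the Coefficients by Clipping

### 4.1 From the Signed Bound to an Objective

Let $Z_i=\hat p_i-\hat q$ be the observed distillation gap of domain $i$. With $\gamma_i=1$ and $\alpha_i=-\beta_i$, objective (1) equals plain replay minus $\sum\beta_iZ_i$. A small gap may be sampling noise and should be subtracted. A large gap indicates a real shift and should mostly be kept.

We therefore use the clipping function $c_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$. For $\lambda>0$ define

$$
\hat R_\lambda(h)=\sum_{i\le t}\hat\epsilon_i(h)-\sum\big[c_{\lambda/m_i}(Z_i)-b_{i,\lambda}(\hat q)\big],\qquad
b_{i,\lambda}(p)=\mathbb E\,c_{\lambda/m_i}\Big(\frac{\mathrm{Bin}(m_i,p)}{m_i}-p\Big). \tag{5}
$$

Clipping amounts to choosing $\beta_i=\min\{1,\lambda/(m_i|Z_i|)\}$. The explicit finite sum $b_{i,\lambda}$ removes the bias caused by clipping skewed noise, which would otherwise accumulate over domains.

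> **Algorithm 1: Adaptive signed replay, evaluated at $h$**
>
> 1. Set $K=C_0(D+\sqrt{kD})$, with the universal constant $C_0\ge1$ of Lemma A.2.
> 2. Set $Y=\sum_{i\le t}\hat\epsilon_i(h)-\sum Z_i$.
> 3. Go through the values $\lambda=2^j/\sqrt k\le\max_im_i$, for integers $j\ge0$, in decreasing order. For each, replace $Y$ by the nearest point of $I_\lambda=[\hat R_\lambda(h)-K/\lambda,\ \hat R_\lambda(h)+K/\lambda]$.
> 4. Return $\hat R(h)=Y$.

### 4.2 Storing the Mistakes of a Reference Model

Shi and Wang leave non-random exemplar selection open. For a frozen reference model, a form of case-control sampling [22] improves the residual term further.

Let $S_i$ be the full dataset of domain $i$, of size $N_i$. Besides the random memory, store the error rate $\tilde\eta_i$ of $H$ on $S_i$, and $m_i$ uniform draws with replacement from the mistakes of $H$ in $S_i$. Let $\tilde r_i$ be $\tilde\eta_i$ times the mean of $\mathbb 1_{h\ne y}-\mathbb 1_{h\ne H}$ over these draws, or $0$ if there are no mistakes.

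**Corollary 4.1 (Selected Memory).** *Let $H$ be fixed in advance, and run Algorithm 1 with $\hat p_i+\tilde r_i$ in place of $\hat\epsilon_i(h)$ for $i\le k$. With probability at least $1-\delta$, (4) holds for all $h$ with its second line replaced by*

$$
C\sqrt{D\sum\Big(\frac{\tilde\eta_i^2}{m_i}+\frac{\eta_i+\tilde\eta_i}{N_i}\Big)}.
$$

In the example of Section 3.1 with large $N_i$, this term is $O(\eta\sqrt{d/M})$ per domain. At $\eta=\sqrt{d/M}$ it is $O(d/M)$.

## 5 Conclusion

Signed coefficients give the tightest uniform bound, up to a constant, that can be expressed through the divergences and the errors of the history model. Learning the coefficients raises the complexity from $d$ to $d+\sqrt{td}$, and this order is optimal.

Our optimality statements concern the uniform gap bounded in [1], not the excess risk. They assume a fixed history model; allowing it to depend on the memory costs the logarithm in Lemma 3.2. As in (2), the remainders contain population quantities. We have not optimized the constants or run experiments, and efficient training with differentiable losses remains open.

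## References

[1] H. Shi and H. Wang. A unified approach to domain incremental learning with memory: Theory and algorithm. NeurIPS, 2023. arXiv:2310.12244.

[2] M. Riemer et al. Learning to learn without forgetting by maximizing transfer and minimizing interference. ICLR, 2019.

[3] Z. Li and D. Hoiem. Learning without forgetting. IEEE TPAMI, 2018.

[4] P. Buzzega et al. Dark experience for general continual learning: A strong, simple baseline. NeurIPS, 2020.

[5] W. Wen et al. Information-theoretic generalization bounds of replay-based continual learning. arXiv:2507.12043.

[6] T. Gong, Z. Zhang, W. Wen and Y.-J. Liu. Understanding replay generalization in continual learning: A layer-wise information-theoretic analysis. arXiv:2608.11690.

[7] L. Peng et al. Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights. arXiv:2604.17578.

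[8] S. Ben-David et al. A theory of learning from different domains. Machine Learning, 2010.

[9] Y. Zhang, M. Long, J. Wang and M. I. Jordan. On localized discrepancy for domain adaptation. arXiv:2008.06242.

[10] P. Awasthi, C. Cortes and M. Mohri. Best-effort adaptation. arXiv:2305.05816.

[11] A. N. Angelopoulos et al. Prediction-powered inference. Science, 2023.

[12] A. N. Angelopoulos, J. C. Duchi and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

[13] B. Zhu et al. Doubly-robust self-training. NeurIPS, 2023.

[14] W. Li, F. Jiang and X. Zhang. Multi-source prediction-powered inference. arXiv:2606.21232.

[15] P. J. Bickel. Parametric robustness: Small biases can be worthwhile. Ann. Statist., 1984.

[16] S. Chen, B. Zhang and T. Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.

[17] O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. Ann. Statist., 2017.

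[18] O. Collier and A. S. Dalalyan. Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

[19] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1991.

[20] T. T. Cai and H. Pu. Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

[21] D. L. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.

[22] W. Fithian and T. Hastie. Local case-control sampling: Efficient subsampling in imbalanced data sets. Ann. Statist., 2014.

[23] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

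[26] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. Ann. Probab., 2003.

# Appendix

## A Proofs of the Upper Bounds

We prove two auxiliary lemmas and then the statements of the main text. We use three standard facts, in which the $\sigma_j$ are independent uniform signs.

**(F1)** [23] For every probability measure $Q$ and $\varepsilon\in(0,1]$, the class $\mathcal H$ has an $\varepsilon$-net in $L_1(Q)$ of size at most $e(d+1)(2e/\varepsilon)^d$.

**(F2)** [24, Theorem 8.1.6] Let $T$ lie in the Euclidean ball of radius $a$ about $0$, with covering numbers $\mathcal N(T,\varepsilon)$. With probability at least $1-2e^{-x}$,

$$
\sup_{w\in T}|\langle\sigma,w\rangle|\le C\Big(\int_0^a\sqrt{\log(1+\mathcal N(T,\varepsilon))}\,d\varepsilon+a\sqrt x\Big).
$$

**(F3)** [25, Lemma 2.3.7] Let $X_i$ be independent processes such that $\Pr[|\sum(X_i-\mathbb EX_i)|<x/2]\ge1/2$ at each index. Then

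$$
\Pr\Big[\sup\Big|\sum(X_i-\mathbb EX_i)\Big|>x\Big]\le4\Pr\Big[\sup\Big|\sum\sigma_iX_i\Big|>x/4\Big].
$$

Call a class *simple* if its members have the form $(x,y)\mapsto\Gamma(h_1(x),\dots,h_4(x),y)$, with $h_l\in\mathcal H$ and one fixed map $\Gamma$ into $\{-1,0,1\}$. By (F1), a simple class has $L_2(Q)$ log-covering numbers at most $Cd\log(e/\varepsilon)$ for every $Q$.

Put $\varphi(u)=u\log(e/u)$. On $[0,1]$ this function is increasing and concave, and $\varphi(u)\le\min\{1,2\sqrt u\}$. The convexity step in the next proof is in the spirit of [26].

**Lemma A.1 (Weighted Local Deviations).** *Let $z_j$ be finitely many independent examples, $a\ne0$ a fixed weight vector, and $\mathcal F$ a simple class. Put*

$$
S(f)=\sum_ja_j\big(f(z_j)-\mathbb Ef(z_j)\big),\qquad u(f)=\sum_j\frac{a_j^2}{2\|a\|_2^2}\big(|f(z_j)|+\mathbb E|f(z_j)|\big).
$$

*For $x\ge0$, with probability at least $1-e^{-x}$, every $f\in\mathcal F$ satisfies*

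$$
S(f)^2\le C(d+x)\|a\|_2^2\,\varphi(u(f)).
$$

*If all $f$ vanish outside a fixed set $E$, then $\varphi(u(f))$ can be replaced by $u(\mathbb 1_E)$.*

*Proof.* Assume $\|a\|_2=1$. Let $z'$ be an independent copy of $z$, and let $Q$ put mass $a_j^2/2$ on each of $z_j$ and $z_j'$. Define

$$
S'(f)=\sum_j\sigma_ja_j\big(f(z_j)-f(z_j')\big),\qquad u'(f)=Q|f|=\|f\|_{L_2(Q)}^2.
$$

The coefficient vector of $S'(f)$ is linear in $f$ and has norm at most $2\|f\|_{L_2(Q)}$.

Condition on $z,z'$. For each integer $l\ge0$, apply (F2) to the functions with $4^{-l-1}<u'(f)\le4^{-l}$. Except with probability $2e^{-x-l-2}$, they all satisfy

$$
S'(f)^2\le C4^{-l}(l+1)(d+x)\le C'(d+x)\varphi(u'(f)).
$$

These failure probabilities sum to less than $e^{-x}$. Hence $X'=\sup_fS'(f)^2/\varphi(u'(f))$, with $0/0=0$, satisfies $\mathbb Ee^{X'/(2C')}\le2e^{d/2}$.

Swapping $z_j$ and $z_j'$ preserves $u'$, so the same bound holds with all $\sigma_j=1$. In that case $(S,u)=\mathbb E[(S',u')\mid z]$. The map

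$$
(s,u)\mapsto s^2/\varphi(u)=\sup_{\xi\in\mathbb R}\{2\xi s-\xi^2\varphi(u)\}
$$

is convex. By Jensen's inequality, $X=\sup_fS(f)^2/\varphi(u(f))$ also satisfies $\mathbb Ee^{X/(2C')}\le2e^{d/2}$. Markov's inequality gives the first claim.

For the second claim, $L_2(Q)$ distances equal $\sqrt{Q(E)}$ times $L_2(Q(\cdot\mid E))$ distances. So (F2) gives $\sup_fS'(f)^2\le C(d+x)Q(E)$ with probability at least $1-e^{-x}$. Repeat the Jensen argument with $Q(E)=u'(\mathbb 1_E)$ and the convex map $s^2/u$. ∎

The next lemma is the source of the complexity $D+\sqrt{kD}$. Write $\xi_i=\hat p_i-p_i$ and $\psi_\tau(x)=x-c_\tau(x)$. Expectations are taken at fixed $h,H,\lambda$.

**Lemma A.2 (Thresholded Memory Noise).** *There is a universal $C_0\ge1$ such that, with probability at least $1-\delta/10$, for all $h,H\in\mathcal H$ and all $\lambda>0$,*

$$
\lambda\Big|\sum\big(\psi_{\lambda/m_i}(\xi_i)-\mathbb E\psi_{\lambda/m_i}(\xi_i)\big)\Big|\le C_0\big(D+\sqrt{kD}\big).
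$$

*Proof.* Index the process by $f=\mathbb 1_{h\ne H}$. Put $\zeta_i(f)=\sqrt{m_i}\,\xi_i$, $\mu_i=\lambda/\sqrt{m_i}$, and

$$
G_\mu(x)=\mu\,\mathrm{sign}(x)(|x|-\mu)_+.
$$

Then $\lambda\psi_{\lambda/m_i}(\xi_i)=G_{\mu_i}(\zeta_i)$. The function $G$ has three properties.

- (i) $|G_\mu(x)|\le x^2/4$.
- (ii) $|G_\mu(x)-G_\mu(x')|\le(|x|+|x'|)|x-x'|$, because $|G_\mu'(x)|\le|x|$ almost everywhere.
- (iii) The total variation of $\mu\mapsto G_\mu(x)$ on $(0,\infty)$ is $x^2/2$.

*Step 1: two uniform estimates.* For each set $I\subseteq[k]$ of size $s\ge1$, take a $1/2$-net of the unit sphere of $\mathbb R^I$ with at most $5^s$ points. This gives at most $(5ek/s)^s$ vectors $w$ for each $s$. Apply Lemma A.1 to each, with weight $w_i/\sqrt{m_i}$ on the exemplars of domain $i$ and with $x=s\log(5ek/s)+s+\log(200/\delta)$. Except with probability $\delta/200$,

$$
\sum_{i\in I}\zeta_i(f)^2\le C\big(D+|I|\log(ek/|I|)\big)\quad\text{for all }f,I. \tag{6}
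$$

If $k\le D$, the lemma follows from (6), (i) and $\mathbb E\zeta_i^2\le1/4$. Assume from now on that $k>D$.

Write $|w|_p=(k^{-1}\sum|w_i|^p)^{1/p}$. Let $Q=\frac1{2k}\sum(\mathcal D_i+\hat{\mathcal D}_i)$, where $\hat{\mathcal D}_i$ is the empirical distribution of memory $i$. Apply Lemma A.1 to the differences $f-f'$, with each of the $2^k$ weightings $\pm1/\sqrt{m_i}$ and with $x=k\log2+\log(200/\delta)$. Every such weighting has $\|a\|_2^2=k$ and $u(f-f')=Q|f-f'|$. Also $d+x\le Ck$. Except with probability $\delta/200$,

$$
|\zeta(f)-\zeta(f')|_1\le C\,(Q|f-f'|)^{1/4}\quad\text{for all }f,f'. \tag{7}
$$

In Steps 2 and 3 we fix data satisfying (6) and (7).

*Step 2: large coordinates.* By (6), for integers $s\ge D$ the $s$-th largest value of $\zeta_i(f)^2$ is at most $C_1\log(ek/s)$, with $C_1$ universal. Put $\Lambda^2=C_1\log(ek/D)$ and $\chi_i=c_\Lambda(\zeta_i)$. Fewer than $D$ coordinates have $|\zeta_i|>\Lambda$. By (i) and (6), for all $f$ and $\lambda$,

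$$
\sum|G_{\mu_i}(\zeta_i)-G_{\mu_i}(\chi_i)|\le\sum_{i:|\zeta_i|>\Lambda}\zeta_i^2\le CD\log(ek/D)\le C\sqrt{kD}. \tag{8}
$$

Moreover,

$$
\sum\chi_i^6\le D\Lambda^6+C\sum_{s=1}^k\log^3(ek/s)\le Ck. \tag{9}
$$

*Step 3: entropy of the remaining part.* Let $T$ be the set of vectors $w(f,\lambda)=(G_{\mu_i}(\chi_i(f)))_{i\le k}$. By (9) and (i), $|\chi|_3\le C$ and $|w|_3\le C$. We use Hölder's inequality in the form $|\cdot|_2\le|\cdot|_1^{1/4}|\cdot|_3^{3/4}$.

Suppose $Q|f-f'|\le\varepsilon$. Clipping is a contraction, so (7) and Hölder's inequality give $|\chi(f)-\chi(f')|_2\le C\varepsilon^{1/16}$. By (ii) and Cauchy–Schwarz,

$$
|w(f,\lambda)-w(f',\lambda)|_1\le C\varepsilon^{1/16}\quad\text{for every }\lambda.
$$

For fixed $f$, the curve $\lambda\mapsto w(f,\lambda)$ has $|\cdot|_1$-length at most $C$, by (iii) and (9).

Cover the functions $f$ using (F1), and then cover the curve of each net point. This shows that, for $\varepsilon\le1$, the set $T$ has log-covering numbers at most $Cd\log(e/\varepsilon)$ in $|\cdot|_1$. By Hölder's inequality the same holds in $|\cdot|_2$, with a larger $C$. The Euclidean norm is $\sqrt k\,|\cdot|_2$, and $|w|_2\le C$ on $T$. So (F2) gives, except with probability $\delta/100$ over the signs,

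$$
\sup_{w\in T}|\langle\sigma,w\rangle|\le C\sqrt{kD}. \tag{10}
$$

*Step 4: removing the signs.* By (8) and (10), $\sup_{f,\lambda}|\sum\sigma_iG_{\mu_i}(\zeta_i)|\le C\sqrt{kD}$ except with total probability $\delta/50$. For fixed $f$ and $\lambda$, Hoeffding's inequality gives $\mathbb E\zeta_i^4\le C$, so $\sum G_{\mu_i}(\zeta_i)$ has variance at most $Ck$. By Chebyshev's inequality, (F3) applies at $x=C_0\sqrt{kD}$ for large $C_0$. The resulting failure probability is at most $4\delta/50<\delta/10$. ∎

**Proof of Lemma 3.1.** The residual $r_i$ is the mean of $\mathbb 1_{h\ne y}-\mathbb 1_{h\ne H}$ under $\mathcal D_i$. This function has absolute value $\mathbb 1_{H\ne y}$, which gives both inequalities. Next,

$$
R=\epsilon_t(h)+\sum(p_i+r_i),\qquad \hat R_\Omega=\hat\epsilon_t(h)+\sum\big[(1-\beta_i)\hat p_i+\beta_i\hat q+\gamma_i\hat r_i\big].
$$

Subtract, and use $1-\gamma_i=\alpha_i+\beta_i$. ∎

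**Proof of Lemma 3.2.** Apply Lemma A.1 to $f=\mathbb 1_{h\ne y}-\mathbb 1_{h\ne H}$ with weights $\gamma_i/m_i$. Then $\|a\|_2^2=A_0$ and $u(f)=A/A_0$. For fixed $H$, use $E=\{H(x)\ne y\}$. ∎

**Proof of Theorem 3.3.** The first line of Lemma 3.1 is bounded by the first two terms of (3). On its second line, apply Lemma A.1 with $\varphi\le1$ to the first three terms, and Lemma 3.2 to the last. Allow failure probability $\delta/8$ for each. This proves (3).

If $\Omega\ge0$, then $\gamma_i\le1-\beta_i$, so $v(\gamma)\le V(\beta)$. This gives the first entry of the minimum.

For the second entry, write $\hat R_\Omega$ as a sum of $n$ independent terms with ranges $[0,a_j]$. Here $a_j=(1-\beta_i)/m_i$ on memory $i$, and $a_j=(1+\sum\beta_i)/N$ on the current data. Thus $\|a\|_2^2=V(\beta)$. By Sauer's lemma, the pairs $(h,H)$ induce at most $(en/d)^{2d}$ patterns on a sample. Symmetrize, center each term at $a_j/2$, and apply Massart's finite-class lemma. The expected supremum of each one-sided deviation is then at most $2\|a\|_2\sqrt{d\log(en/d)}$.

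McDiarmid's inequality adds $\|a\|_2\sqrt{\log(4/\delta)/2}$, with failure probability $\delta/4$ per side. Finish with $(x+y)^2\le2x^2+2y^2$. ∎

**Proof of Theorem 3.4.** Work on the event of Lemma A.2, and fix $h,H$. Put

$$
\theta_i=p_i-\hat q=Z_i-\xi_i,\qquad R^\circ=\sum_{i\le t}\hat\epsilon_i(h)-\sum\xi_i,\qquad B(\lambda)=2\sum\min\{|\theta_i|,2\lambda/m_i\}.
$$

*Step 1: one threshold.* The function $b_{i,\lambda}$ is bounded in absolute value by $\tau_i=\lambda/m_i$. It is also $1$-Lipschitz. To see this, for $p<p'$ couple the normalized binomials so that $X\le X'$. Then

$$
c_{\tau_i}(X'-p')-c_{\tau_i}(X-p)=\big[c_{\tau_i}(X'-p')-c_{\tau_i}(X-p')\big]-\big[c_{\tau_i}(X-p)-c_{\tau_i}(X-p')\big],
$$

and each bracket has expectation in $[0,p'-p]$.

Since $m_i\hat p_i\sim\mathrm{Bin}(m_i,p_i)$ and $\mathbb E\xi_i=0$, we have $b_{i,\lambda}(p_i)=-\mathbb E\psi_{\tau_i}(\xi_i)$. Hence (5) gives

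$$
\hat R_\lambda-R^\circ=\sum\big[\psi_{\tau_i}(\xi_i)-\mathbb E\psi_{\tau_i}(\xi_i)\big]+\sum\big[c_{\tau_i}(\xi_i)-c_{\tau_i}(Z_i)\big]+\sum\big[b_{i,\lambda}(\hat q)-b_{i,\lambda}(p_i)\big].
$$

In absolute value, the first sum is at most $K/\lambda$ and each of the others is at most $B(\lambda)/2$. So $I_\lambda$ contains a point within $B(\lambda)$ of $R^\circ$, and all its points are within $B(\lambda)+2K/\lambda$ of $R^\circ$.

*Step 2: the projections.* The projection of $Y$ onto an interval lies between $Y$ and any point of that interval. So the step at $\lambda$ leaves $|Y-R^\circ|$ at most the larger of its previous value and $B(\lambda)$.

Initially $|Y-R^\circ|=|\sum\theta_i|\le B(\infty)$, and $B(\lambda)$ does not increase along the run. Therefore $|\hat R-R^\circ|\le B(\infty)$, and

$$
|\hat R-R^\circ|\le B(\lambda)+2K/\lambda \tag{11}
$$

for each $\lambda$ used. For $\lambda>\max_im_i$ we have $B(\lambda)=B(\infty)$, because $|\theta_i|\le1$. Thus (11) holds for all $\lambda=2^j/\sqrt k$ with $j\ge0$.

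*Step 3: comparison with any $\beta\in[0,1]^k$.* Let $V_0=\sum(1-\beta_i)^2/m_i\le k$. Separating the cases $\beta_i\ge1/2$ and $\beta_i<1/2$ gives

$$
B(\lambda)\le4\sum\beta_i|\theta_i|+16\lambda V_0.
$$

If $V_0>0$, then $\sqrt{K/V_0}\ge1/\sqrt k$, so some $\lambda$ in (11) lies between $\sqrt{K/V_0}$ and $2\sqrt{K/V_0}$. It yields

$$
|\hat R-R^\circ|\le4\sum\beta_i|\theta_i|+34\sqrt{KV_0}. \tag{12}
$$

If $V_0=0$, then (12) follows from the bound $B(\infty)$.

*Step 4: the remaining terms.* We have

$$
R-R^\circ=\epsilon_t(h)-\hat\epsilon_t(h)+\sum(r_i-\hat r_i),\qquad|\theta_i|\le|p_i-q|+|q-\hat q|.
$$

Lemma A.1 bounds $|\epsilon_t(h)-\hat\epsilon_t(h)|$ and $|q-\hat q|$ by $C\sqrt{D/N}$, uniformly in $h,H$. Lemma 3.2 with $\gamma=\mathbf 1_J$ bounds the residual sum over $J$. Allow failure probability $\delta/10$ for each of these three events. For $i\notin J$, use $|r_i-\hat r_i|\le2\bar\eta_i$. Together with (12), this proves (4). ∎

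**Proof of Corollary 4.1.** The substitution shifts $Y$, every $I_\lambda$, and $R^\circ$ by the same amount. So only the residual sum in Step 4 changes, and it becomes $\sum(r_i-\tilde r_i)$.

Let $r_i^S$ be the empirical residual on $S_i$. Lemma 3.2, applied to the full datasets, gives

$$
\Big|\sum(r_i-r_i^S)\Big|\le C\sqrt{D\sum(\eta_i+\tilde\eta_i)/N_i}.
$$

Given the datasets, the stored mistakes are independent and $\mathbb E\tilde r_i=r_i^S$. Lemma A.1 with weights $\tilde\eta_i/m_i$ gives $|\sum(r_i^S-\tilde r_i)|\le C\sqrt{D\sum\tilde\eta_i^2/m_i}$. Allow failure probability $\delta/10$ for each bound and add them. ∎

## B Proofs of the Optimality Results

Put $\ell=\lfloor d/2\rfloor$ and $\kappa=1/25$. Since $d\le3\ell$, we have $4\kappa^2d\le\ell/50$. For $\omega,\omega'\in\{\pm1\}^\ell$, let $\mathrm{ham}(\omega,\omega')$ be the fraction of coordinates in which they differ.

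**Lemma B.1 (Hypercube Reduction).** *Suppose each $\omega\in\{\pm1\}^\ell$ is assigned a mixture of problems in $\mathcal P$ that share one risk function $R_\omega$. Let $P_\omega$ be the law of the data. Suppose that, for some law $P_0$ and all $\omega,\omega'$,*

$$
\mathrm{KL}(P_\omega\|P_0)\le4\kappa^2d,\qquad\sup_h|R_\omega(h)-R_{\omega'}(h)|\ge L\cdot\mathrm{ham}(\omega,\omega').
$$

*Then $W(\mathcal P)\ge L/4$.*

*Proof.* Suppose $U$ has slack $w<L/4$. Draw $\omega$ uniformly. Choose $\hat\omega$ with $R_{\hat\omega}\le U\le R_{\hat\omega}+w$ if one exists, and arbitrarily otherwise. With probability at least $9/10$ we have $\sup_h|R_\omega-R_{\hat\omega}|\le w$. Hence $\mathbb E\,\mathrm{ham}(\omega,\hat\omega)\le1/4+1/10=0.35$.

Let $e_j=\Pr[\hat\omega_j\ne\omega_j]$. Fano's and Pinsker's inequalities, and the independence of the coordinates, give

$$
\sum_j2(\tfrac12-e_j)^2\le\sum_jI(\omega_j;\text{data})\le I(\omega;\text{data})\le\max_\omega\mathrm{KL}(P_\omega\|P_0)\le\ell/50.
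$$

So the average of the $e_j$ is at least $0.4$, a contradiction. ∎

**Lemma B.2 (Hardest Perturbation).** *For $b_i\ge0$ and $v_i>0$, put*

$$
\Phi(b,v)=\min_J\Big\{\sum_{i\notin J}b_i+\sqrt{d\sum_{i\in J}v_i}\Big\}.
$$

*There are $u_i\in[0,b_i]$ with $\sum u_i^2/v_i\le d$ and $\sum u_i\ge\Phi(b,v)/2$.*

*Proof.* If $\sum b_i^2/v_i\le d$, take $u=b$. Otherwise choose $\lambda$ so that $u_i=\min\{b_i,\lambda v_i\}$ satisfies $\sum u_i^2/v_i=d$. Let $J=\{i:\lambda v_i<b_i\}$. Then $d\le\lambda\sum u_i$ and $\lambda\sum_{i\in J}v_i\le\sum u_i$. Hence $\sqrt{d\sum_{i\in J}v_i}\le\sum u_i$. Also $\sum_{i\notin J}b_i\le\sum u_i$. ∎

**A Family of Domains.** Fix $2\ell$ shattered points $x_{j,s}$, with $j\in[\ell]$ and $s=\pm1$. For $u\in[0,1]$, let $Q_\omega^u$ give $x_{j,s}$ mass $(1+s\omega_ju)/(2\ell)$ and label $H(x_{j,s})$. Write $Q^0$ for the uniform case. Then

$$
\chi^2(Q_\omega^u\|Q^0)=u^2,\qquad \mathrm{TV}(Q_\omega^u,Q_\omega^{u'})=|u-u'|/2.
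$$

Choose $h_\omega\in\mathcal H$ that, among these points, disagrees with $H$ exactly at the $x_{j,\omega_j}$. Its risk under $Q_{\omega'}^u$ is

$$
(1+u)/2-u\cdot\mathrm{ham}(\omega,\omega'). \tag{13}
$$

We also use $\mathrm{KL}\le\chi^2$ and $\frac12d_{\mathcal H\Delta\mathcal H}\le\mathrm{TV}$.

**Proof of Theorem 3.5.** *Upper bound.* Apply Theorem 3.3 for fixed $H$, with $\delta=1/20$ and the stated coefficients. Here $\alpha_i+\beta_i=\mathbb 1_{i\notin J}$. By Markov's inequality, $v(\mathbf 1_J)\le20\sum_{i\in J}\eta_i/m_i$ with probability at least $19/20$. So $\sup_h|R-\hat R_\Omega|\le C\rho$ with probability at least $9/10$. Take $U=\hat R_\Omega+C\rho$.

*Lower bound by the first minimum.* Put $u_t=\sqrt{d/N}\le1$, $b_i=\Delta_i+u_t$ and $v_i=1/m_i$. Taking $\beta=\mathbf 1_{[k]\setminus J}$ shows that the first minimum in $\rho$ is at most $u_t+\Phi(b,v)$.

Take $u_i$ from Lemma B.2 and set $u_i'=\max\{u_i,u_t\}\in[u_t,u_t+\Delta_i]$. Let $\mathcal D_t=Q_\omega^{\kappa u_t}$ and $\mathcal D_i=Q_\omega^{\kappa u_i'}$. This problem lies in $\mathcal P(\Delta,\eta)$. Let $P_0$ be the law of the data when all domains are $Q^0$. Then

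$$
\mathrm{KL}(P_\omega\|P_0)\le\kappa^2\Big(Nu_t^2+\sum m_iu_i^2+Mu_t^2\Big)\le3\kappa^2d.
$$

By (13), Lemma B.1 applies with $L=\kappa(u_t+\sum u_i')\ge\kappa(u_t+\Phi(b,v))/2$.

*Lower bound by the second minimum.* Apply Lemma B.2 with $b_i=\eta_i$ and $v_i=\eta_i/m_i$ to the indices with $\eta_i>0$, and set $u_i=0$ elsewhere. The second minimum in $\rho$ equals $\Phi(b,v)$.

Give every domain the uniform marginal on the $2\ell$ points, and let $\mathcal D_t=Q^0$. In domain $i\le k$, flip the label $H(x_{j,s})$ with probability $(\eta_i+\kappa s\omega_ju_i)/2$. All divergences vanish and $\epsilon_i(H)=\eta_i/2$, so the problem lies in $\mathcal P(\Delta,\eta)$.

Let $P_0$ use the flip probabilities $\eta_i/2$. One example from a domain with $\eta_i>0$ contributes at most

$$
\frac{(\kappa u_i/2)^2}{(\eta_i/2)(1-\eta_i/2)}\le\frac{\kappa^2u_i^2}{\eta_i}
$$

to the KL divergence, so the total is at most $\kappa^2d$. Under $\omega'$, the risk of $h_\omega$ on domain $i$ is $(1-\kappa u_i)/2+\kappa u_i\,\mathrm{ham}(\omega,\omega')$. Lemma B.1 applies with $L=\kappa\sum u_i\ge\kappa\Phi(b,v)/2$.

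The larger of the two lower bounds is at least $\kappa\rho/16$. ∎

**Proof of Theorem 3.6.** First use the family in the first lower bound of Theorem 3.5, with $\Delta=0$. Its problems are labeled by $H$, and it has $W\ge c\min_\beta\sqrt{dV(\beta)}$. Adding the assumed error bound to $\tilde R$ gives $W\le2\min_\beta\sqrt{K_2V(\beta)}$. Hence $K_2\ge cd$, which settles the case $k\le d$.

Now let $k>d$ and $s=\lfloor\sqrt{kd}\rfloor$. Form $s$ disjoint blocks of past domains, each of size $n_0=\lfloor k/s\rfloor\ge k/(2s)$. In each block, independently choose one domain uniformly and give it the distribution $Q_\omega^u$, with $u=\kappa/\sqrt m$. All other domains, including $\mathcal D_t$, are $Q^0$. The total risk does not depend on the chosen positions.

Let $P_0$ again be the law when all domains are $Q^0$. The likelihood ratio of a block is the average of $n_0$ likelihood ratios. Under $P_0$ these are independent, with mean $1$ and variance $(1+u^2)^m-1\le2\kappa^2$. Summing over blocks,

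$$
\mathrm{KL}(P_\omega\|P_0)\le2\kappa^2s/n_0\le4\kappa^2s^2/k\le4\kappa^2d.
$$

By (13) and Lemma B.1, this family has $W\ge\kappa s/(4\sqrt m)$.

On each of its problems, take $\beta_i=0$ on the $s$ shifted domains and $\beta_i=1$ elsewhere. Then $\sum\beta_i\Delta_i=0$ and $V(\beta)\le t^2/N+s/m\le2s/m$. The assumed guarantee therefore gives $W\le2\sqrt{2K_2s/m}$. Comparing the two bounds yields $K_2\ge\kappa^2s/128\ge c\sqrt{kd}$. ∎
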